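# ON THE CODIMENSION OF NONUNIQUENESS OF LAGRANGE MULTIPLIERS UNDER CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters a family of cone constrained problems must have before nonuniqueness of Lagrange multipliers can survive all small perturbations. We give an exact formula for closed convex semialgebraic cones. For semidefinite programs with $m$ variables and matrices of order $n$, where $1\le m<n(n+1)/2$, the answer is one plus the distance from $m+1$ to the nearest triangular number. This number is also the codimension of the set of linear semidefinite programs with a nonunique multiplier and, with $m=n\ge2$, of the set of cost matrices whose max-cut relaxation has several solutions. For $m\ge2$, exactly one more parameter is needed before Shapiro's sufficient condition can persistently fail at a unique multiplier. We also bound the codimension when the linear part of the matrix constraint is fixed, sharply for large $n$, and treat semi-infinite programs that are polynomial in a scalar index.

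**Key words.** Lagrange multipliers, parametric optimization, genericity, semidefinite programming, semi-infinite programming, noncrossing rule

**AMS subject classifications.** 90C31, 90C22, 90C34, 14P10

## 1. Introduction.

Let $Y$ be a Euclidean space, $K\ne Y$ a closed convex cone in $Y$, and $m\ge 1$. We study problems

$$\min_{x\in\mathbb R^m} f(x)\quad\text{subject to}\quad g(x)\in K \tag{1.1}$$

with differentiable $f$ and $g$. Write $K^*$ for the positive dual cone and put $C(y)=K^*\cap y^\perp$ for $y\in K$. The *jet* of (1.1) at $x$ is the triple $(y,A,c)=(g(x),Dg(x),\nabla f(x))$. If $y\in K$, the Lagrange multipliers at $x$ are the solutions of

$$A^*\lambda=c,\qquad \lambda\in C(y). \tag{1.2}$$

When a multiplier $\lambda_0$ exists, we call the point and its jet *stationary*. Each of the following conditions makes $\lambda_0$ unique:

$$\operatorname{lin}C(y)\cap\operatorname{Ker}A^*=\{0\}, \tag{1.3}$$

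$$T(C(y),\lambda_0)\cap\operatorname{Ker}A^*=\{0\}. \tag{1.4}$$

Here lin denotes the linear span and $T$ the tangent cone. Condition (1.3) is *nondegeneracy*. The weaker condition (1.4) is due to Shapiro [19, Theorem 2.2 and (2.6)], whose multipliers have the opposite sign. It is not necessary for uniqueness in semidefinite programming (see, e.g., [13, section 4]).

Uniqueness is known to be generic in semidefinite programming [1, 20], conic linear programming [16], and semialgebraic optimization [7]. These results concern a single problem. In sensitivity analysis and path following one needs uniqueness at *every* member of a family, and a family may be unable to avoid a set of measure zero. In nonlinear programming, nonuniqueness occurs stably with just one parameter [11]. The irregular points of one-parameter semidefinite programs, including points of nonuniqueness, are studied in [3, 9]. As far as we know, the number of parameters at which nonuniqueness becomes unavoidable has not been determined for these programs.

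We compute this number for semialgebraic cones. Put $\tau(k)=k(k+1)/2$. For positive semidefinite matrices of order $n$, with $1\le m<\tau(n)$, it is

$$\kappa_m=1+\min_{k\ge1}|m+1-\tau(k)|. \tag{1.5}$$

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa_m$ | 2 | 1 | 2 | 2 | 1 | 2 | 3 | 2 | 1 | 2 | 3 | 3 | 2 | 1 |

The number does not depend on $n$. It equals one only for $m=2,5,9,14,\dots$, and between these values it rises to about $\sqrt{m/2}$. The value $\kappa_1=2$ corresponds to the von Neumann–Wigner noncrossing rule [14]: when $x$ is minimized subject to $B+xI\succeq0$, the multiplier is nonunique exactly if the least eigenvalue of $B$ is multiple.

Triangular numbers are familiar from the rank bounds of Barvinok [2] and Pataki [15]. Their count accounts for the terms of (1.5) with $\tau(k)>m$. The remaining terms come from nontransversal intersections with manifolds of matrices of fixed rank, which appear in [10] in connection with nonclosed projections of the semidefinite cone.

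Our method is to count dimensions in the space of jets, as is customary in parametric optimization [11]. We use the following standard facts [4, 6].

* A semialgebraic set is a finite union of smooth embedded manifolds. Sets defined from semialgebraic sets by quantifiers, or by prescribing the dimension of a fiber, are semialgebraic.
* A semialgebraic map does not increase dimension, and an injective one preserves it.
* If all fibers of a semialgebraic surjection $S\to S'$ have dimension $r$ (at most $r$), then $\dim S$ equals (is at most) $\dim S'+r$.

We also use that the linear maps from a $d$-dimensional space to $\mathbb R^m$ with an $e$-dimensional kernel form a manifold of codimension

$$e(m-d+e),\qquad \max\{0,d-m\}\le e\le d. \tag{1.6}$$

The empty set has codimension $+\infty$, and ri denotes relative interior.

Let $J$ be the linear space of all triples $(y,A,c)$. A *$p$-parameter family* consists of functions $f(x,\theta)$ and $g(x,\theta)$ on $\mathbb R^m\times\mathbb R^p$ whose jet $j(x,\theta)\in J$ with respect to $x$ is continuous. The family is *Lipschitz* if $j$ is locally Lipschitz, as it is for $C^2$ data. Its *affine perturbation* by $(b,P,a)\in J$ has objective $f+a\cdot x$ and constraint mapping $g+b+Px$.

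A family *meets* $\mathcal A\subset J$ if $j(x,\theta)\in\mathcal A$ for some $(x,\theta)$. It meets $\mathcal A$ *persistently* if, for some $\varepsilon>0$, every family whose jet map is within $\varepsilon$ of $j$ on the unit ball meets $\mathcal A$.

**PROPOSITION 1.1.** *Let $\mathcal A$ be a nonempty semialgebraic set of stationary jets, of codimension $m+q$ in $J$.*

(i) *If $p<q$, then almost every affine perturbation of a Lipschitz $p$-parameter family avoids $\mathcal A$.*

(ii) *Some $q$-parameter family of the form*

$$f=c(\theta)\cdot x+\tfrac12\|x\|^2,\qquad g=y(\theta)+A(\theta)x, \tag{1.7}$$

*with $y,A,c$ affine in $\theta$, meets $\mathcal A$ persistently.*

*Proof.* The perturbation by $\pi=(b,P,a)$ adds $Q_x\pi=(b+Px,P,a)$ to the jet. Hence the perturbations meeting $\mathcal A$ form the image of $\mathbb R^{m+p}\times\mathcal A$ under the locally Lipschitz map

$$(x,\theta,j')\mapsto Q_x^{-1}\bigl(j'-j(x,\theta)\bigr).$$

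The domain is a finite union of manifolds of dimension at most $\dim J+p-q<\dim J$. This proves (i).

For (ii), take a smooth embedded manifold $\Sigma\subset\mathcal A$ of codimension $m+q$. The formula $R_x(y,A,c)=(y+Ax,A,c+x)$ defines a free action of $\mathbb R^m$ on $J$. An orbit consists of the jets of a single problem of the form (1.7). That problem is convex with a strictly convex objective, so the orbit contains at most one stationary jet. Thus $(x,j)\mapsto R_xj$ is injective on $\mathbb R^m\times\Sigma$. By the constant rank theorem its differential is injective at some point. Using the action, we may take this point to be $(0,j_0)$.

Let $\Gamma$ map $\mathbb R^q$ linearly onto a complement of the range of that differential. Then $F(x,\theta)=R_x(j_0+\Gamma\theta)$ is the jet map of a family (1.7), and $DF(0)$ maps $\mathbb R^{m+q}$ onto a complement of the tangent space of $\Sigma$. Near $j_0$ write $\Sigma=\chi^{-1}(0)$, where $\chi$ is a submersion into $\mathbb R^{m+q}$. The map $\chi\circ F$ is a local diffeomorphism vanishing at $0$, so it has degree $\pm1$ on a small ball. For every continuous $\tilde F$ close enough to $F$ on that ball, $\chi\circ\tilde F$ has the same degree and therefore has a zero. ∎

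## 2. Basic results.

From now on $K$ is semialgebraic. Let $\mathcal N$ be the set of jets with more than one multiplier, and $\mathcal D$ the set of stationary jets violating (1.3). Let $\mathcal U$ be the set of jets with a unique multiplier at which (1.4) fails. These sets are semialgebraic, and

$$\mathcal N\subset\mathcal D,\qquad \mathcal U\subset\mathcal D\setminus\mathcal N .$$

Define

$$K_d=\{y\in K:\dim C(y)=d\},\qquad \delta(d)=\operatorname{codim}K_d-d .$$

If $\lambda\in C(y)$, then $y$ is the projection of $y-\lambda$ onto $K$. Hence $(y,\lambda)\mapsto y-\lambda$ is injective, which gives $\dim K_d+d\le\dim Y$. Thus $\delta(d)\ge0$.

Let $J_{d,e}$ consist of the stationary jets with $y\in K_d$ and $\dim(\operatorname{lin}C(y)\cap\operatorname{Ker}A^*)=e$. Let $J^\circ_{d,e}$ be the subset where some multiplier lies in $\operatorname{ri}C(y)$. On $J^\circ_{d,e}$ the set of multipliers has dimension exactly $e$.

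**PROPOSITION 2.1.** *The set $J_{d,e}$ is nonempty if and only if $K_d\neq\emptyset$ and $\max\{0,d-m\}\le e\le d$. In that case*

$$\operatorname{codim}J_{d,e}=\operatorname{codim}J^\circ_{d,e}=m+\delta(d)+e(m+1+e-d), \tag{2.1}$$

*and $J_{d,e}\setminus J^\circ_{d,e}$ has strictly larger codimension.*

*Proof.* We choose $y$, $A$, and $c$ in turn. The point $y$ ranges over a set of codimension $d+\delta(d)$. For fixed $y$, restricting $A^*$ to $\operatorname{lin}C(y)$ is a linear surjection onto the space of linear maps from $\operatorname{lin}C(y)$ to $\mathbb R^m$. So $e$ has the stated range, and $A$ ranges over a manifold of codimension (1.6). Finally, $c$ ranges over the convex cone $A^*C(y)$, which has codimension $m-d+e$. The three codimensions add up to (2.1).

The jet lies in $J^\circ_{d,e}$ exactly when $c\in A^*(\operatorname{ri}C(y))$, and this set is $\operatorname{ri}(A^*C(y))$ by [18, Theorem 6.6]. The rest of $A^*C(y)$ is a semialgebraic subset of its relative boundary, so it has smaller dimension. ∎

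**THEOREM 2.2.** *Let $K\ne Y$ be a closed convex semialgebraic cone, and put*

$$\kappa=\kappa(K,m)=1+\min_{d\ge1}\{\delta(d)+|m+1-d|\}. \tag{2.2}$$

*Then $\operatorname{codim}\mathcal N=\operatorname{codim}\mathcal D=m+\kappa$ and $\operatorname{codim}(\mathcal D\setminus\mathcal N)\ge m+\kappa+1$.*

*Proof.* Since $C(0)=K^*\neq\{0\}$, the number $\kappa$ is finite. We have

$$\bigcup_{d,\ e\ge1}J^\circ_{d,e}\subset\mathcal N\subset\mathcal D=\bigcup_{d,\ e\ge1}J_{d,e}.$$

Fix $d\ge1$. For $e\ge\max\{1,d-m\}$, both factors of $e(m+1+e-d)$ are positive and increase with $e$. The least value of the product is therefore $m+2-d$ if $d\le m+1$, and $d-m$ if $d\ge m+1$. In either case it is $1+|m+1-d|$. Now apply Proposition 2.1. ∎

The proof shows two competing causes of nonuniqueness. When $d>m$, the face $C(y)$ is too large for $m$ equations to determine an interior point of it, but such a face is hard to reach. When $d\le m$, the face is easier to reach, but the equations must lose rank on it. Apart from the term $\delta(d)$, both causes are cheapest at $d=m+1$.

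Together with Proposition 1.1, the theorem gives the following.

**COROLLARY 2.3.** *Let $K$ and $\kappa$ be as in Theorem 2.2.*

(i) *Given a Lipschitz family with fewer than $\kappa$ parameters, almost every affine perturbation of it satisfies (1.3), and hence has a unique multiplier, at all stationary points for all parameter values.*

(ii) *Some $\kappa$-parameter family (1.7) meets $\mathcal N$ persistently.*

(iii) *Given a Lipschitz family with at most $\kappa$ parameters, for almost every affine perturbation of it, uniqueness, (1.3), and (1.4) are equivalent at all stationary points for all parameter values.*

We say that $K$ has *no defect* if $\delta(d)=0$ whenever $K_d\ne\emptyset$. For such a cone, $\kappa-1$ is the distance from $m+1$ to the set of dimensions of the nonzero exposed faces of $K^*$. A product of cones with no defect has no defect, because $(K\times K')_d$ is the union of the sets $K_a\times K'_b$ with $a+b=d$.

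## 3. Examples and applications.

We take up semidefinite programs first and semi-infinite programs at the end. Let $\mathcal S_n$ be the space of real symmetric matrices of order $n$, with the trace inner product $\bullet$, and let $K=\mathcal S_n^+$. For a subspace $V\subset\mathbb R^n$, let $\mathcal S(V)$ consist of the symmetric matrices with range in $V$, and put $\mathcal S^+(V)=\mathcal S(V)\cap \mathcal S_n^+$.

If $y\succeq0$ has a $k$-dimensional kernel $V$, then $C(y)=\mathcal S^+(V)$ has dimension $\tau(k)$. The set of all $y\succeq0$ of corank $k$ has dimension $k(n-k)+\tau(n-k)=\tau(n)-\tau(k)$. Thus $\mathcal S_n^+$ has no defect, and

$$\kappa(\mathcal S_n^+,m)=\kappa_m\qquad\text{for } 1\le m<\tau(n). \tag{3.1}$$

For $m$ in this range, let $k$ be the smallest minimizer of $|m+1-\tau(k)|$ over $k\ge2$. It attains the minimum in (1.5), and $k\le n$. Put $d=\tau(k)$ and $e=\max\{1,d-m\}$. We call $(k,d,e)$ the *critical triple*. It satisfies

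$$e(m+1+e-d)=\kappa_m,\qquad d-e\ge1,\qquad 0\le m-d+e\le k(n-k), \tag{3.2}$$

$$e\le k-1\quad\text{if } m\ge2. \tag{3.3}$$

Indeed, (3.2) is immediate if $d>m$. If $d\le m$, then $e=1$ and $k<n$, and comparison with $\tau(k+1)$ gives $m+1-d\le(k+1)/2\le k$. In (3.3) we may assume $e\ge2$. Then $d\ge4$, so $k\ge3$. Comparison with $\tau(k-1)$ gives $e-1<k-(e-1)$, whence $e\le(k+1)/2\le k-1$.

We can now locate the point at which Shapiro's condition ceases to be necessary.

**THEOREM 3.1.** *Let $K=\mathcal S_n^+$ and $2\le m<\tau(n)$. Then $\operatorname{codim}\mathcal U=m+\kappa_m+1$. Thus the least number of parameters with which a Lipschitz family can persistently violate (1.4) at a unique multiplier is $\kappa_m+1$.*

*Proof.* Theorem 2.2 gives the lower bound on the codimension. For the upper bound, let $(k,d,e)$ be the critical triple and choose the following objects in order.

1. A matrix $y\succeq0$ with a $k$-dimensional kernel $V$. This gives $\tau(n)-d$ dimensions.
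2. A line $\mathbb Ru\subset V$. This gives $k-1$ dimensions. Put $U=V\cap u^\perp$.
3. An $e$-dimensional subspace $N$ of $\{\Omega\in\mathcal S(V):u^T\Omega u=0\}$ with $N\cap\mathcal S(U)=\{0\}$. The ambient space has dimension $d-1$, and $\dim\mathcal S(U)=d-k$. By (3.3) these subspaces form a nonempty open set of dimension $e(d-1-e)$.
4. A linear map $A:\mathbb R^m\to N^\perp\subset\mathcal S_n$ with $\mathcal S(V)\cap\operatorname{Ker}A^*=N$. Since $d-e\le m$, these maps form a nonempty open set of dimension $m(\tau(n)-e)$.
5. A matrix $\Lambda_0\succeq0$ with range $U$. This gives $d-k$ dimensions.

Every multiplier of the jet $(y,A,A^*\Lambda_0)$ has the form $\Lambda=\Lambda_0+\Omega$ with $\Omega\in N$. Since $\Lambda\succeq0$ and $u^T\Lambda u=0$, we get $\Lambda u=0$. Hence $\Omega\in N\cap\mathcal S(U)=\{0\}$, and $\Lambda_0$ is unique. On the other hand,

$$T(C(y),\Lambda_0)=\{\Omega\in\mathcal S(V):u^T\Omega u\ge0\}\supset N,$$

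so (1.4) fails. The jet therefore lies in $\mathcal U$.

The jet determines $y$, $A$, $N$, and $\Lambda_0$, and hence also $\mathbb Ru$. Adding the five dimensions, we obtain

$$\dim\mathcal U\ge(m+1)\tau(n)-1-e(m+1+e-d)=\dim J-m-\kappa_m-1 .$$

The last assertion follows from Proposition 1.1. ∎

Next consider linear semidefinite programs

$$\min_{x\in\mathbb R^m} c\cdot x\quad\text{subject to}\quad G(x)=B+Ax\succeq0, \tag{3.4}$$

where $Ax=\sum x_iA_i$. Their data $(B,A,c)$ range over $J$. We call (3.4) *strictly feasible* if $G(x)\succ0$ for some $x$ and $A^*\Lambda=c$ for some $\Lambda\succ0$.

Sharpness does not follow here from Corollary 2.3, since a linear problem can have a continuum of stationary points. We exclude this by the following observation. Suppose that $x$ has a multiplier $\Lambda$ with range $V$, and that

$$(Ah)V=\{0\}\ \text{ implies }\ h=0. \tag{3.5}$$

Then $x$ is the only optimal solution. Indeed, an optimal $x'$ satisfies $\Lambda\bullet G(x')=c\cdot(x'-x)=0$, so both $G(x')$ and $G(x)$ vanish on $V$.

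**THEOREM 3.2.** *Let $1\le m<\tau(n)$. Each of the following sets of problems (3.4) has codimension exactly $\kappa_m$ in the space of data:*

(a) *the problems with a stationary point violating (1.3);*

(b) *the problems with a nonunique multiplier;*

(c) *the strictly feasible problems with a unique optimal solution and a nonunique multiplier.*

*Proof.* The sets decrease from (a) to (c). Define $\Phi((y,A,c),x)=(y-Ax,A,c)$. The set (a) is $\Phi(\mathcal D\times\mathbb R^m)$, so its codimension is at least $\kappa_m$.

Let $(k,d,e)$ be the critical triple. Let $\mathcal A$ consist of the jets in $J^\circ_{d,e}$ for which (3.5) holds with $V=\operatorname{Ker}y$ and the range of $A$ contains a positive definite matrix. For fixed $y$ these two conditions on $A$ are open. We show that they can be met on the manifold of maps with $\dim(\mathcal S(V)\cap\operatorname{Ker}A^*)=e$.

Take $A_1=I$. Take $A_2,\dots,A_{d-e}\in\mathcal S(V)$ which, together with the orthogonal projector onto $V$, are linearly independent. For the remaining $m-d+e$ matrices, take linearly independent ones whose diagonal blocks with respect to $V\oplus V^\perp$ vanish. This is possible by (3.2). The restriction of $A^*$ to $\mathcal S(V)$ then has rank $d-e$. If $(Ah)V=\{0\}$, the block of $Ah$ on $V$ gives $h_1=\dots=h_{d-e}=0$, and the off-diagonal block forces the other coordinates to vanish.

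The count in Proposition 2.1 therefore gives $\operatorname{codim}\mathcal A=m+\kappa_m$. For $j\in\mathcal A$, the problem $\Phi(j,x)$ has a nonunique multiplier and has $x$ as its only optimal solution. Hence $\Phi$ is injective on $\mathcal A\times\mathbb R^m$, and the image has codimension $\kappa_m$.

It remains to check strict feasibility. The range of $A$ contains a positive definite matrix, so $G(x')\succ0$ for some $x'$. If no $\Lambda\succ0$ satisfied $A^*\Lambda=c$, separation would give $h\ne0$ with $Ah\succeq0$ and $c\cdot h\le0$. Then $x+h$ would be a second optimal solution. ∎

By a *primal-dual solution* of (3.4) we mean a stationary point together with a multiplier.

**COROLLARY 3.3.** *Let $1\le m<\tau(n)$ and $m'=\tau(n)-m$. The problems (3.4) with more than one primal-dual solution form a set of codimension $\min\{\kappa_m,\kappa_{m'}\}$.*

*If neither $m+1$ nor $m'+1$ is triangular, then along almost every translate of a given Lipschitz path of data, the primal-dual solution is unique and locally Lipschitz wherever it exists. Otherwise there is a segment of data such that every continuous path sufficiently close to it contains a problem with several primal-dual solutions.*

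*Proof.* Noninjective maps $A$ have codimension $m'+1$, while $\kappa_m\le m'$. So they can be disregarded. For injective $A$ with range $L$, assign to the data the pair of affine spaces $B+L$ and $\{\Lambda:A^*\Lambda=c\}$. This maps the data onto all pairs of affine spaces of dimensions $m$ and $m'$ with orthogonal directions. All fibers have dimension $m^2+m$, so codimensions can be computed in the space of pairs.

A primal-dual solution amounts to two orthogonal positive semidefinite matrices $G$ and $\Lambda$, one in each affine space. Exchanging the spaces exchanges $m$ with $m'$ and $G$ with $\Lambda$. Applying Theorem 3.2 twice proves the first assertion. It also shows that, outside a semialgebraic set $\mathcal Z$ of the same codimension, $A$ is injective and every primal-dual solution satisfies

$$L^\perp\cap\mathcal S(\operatorname{Ker}G)=\{0\},\qquad L\cap\mathcal S(\operatorname{Ker}\Lambda)=\{0\}.$$

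Chan and Sun [5] proved that these two conditions are equivalent to strong regularity of the optimality system. By [17], the system then has a locally unique solution that is Lipschitz in the data. Since the solution set is convex, this solution is the only one.

If $\operatorname{codim}\mathcal Z\ge2$, the translations that make a Lipschitz path meet $\mathcal Z$ lie in a locally Lipschitz image of $\mathbb R\times\mathcal Z$, which is a null set. If the codimension is one, the set of nonuniqueness contains a smooth hypersurface. A short transversal segment then has the stated property by the intermediate value theorem. ∎

In many applications $A$ is prescribed and cannot be perturbed. For fixed injective $A$, let $\mathcal N_A\subset\mathcal S_n\times\mathbb R^m$ be the set of pairs $(B,c)$ for which (3.4) has a nonunique multiplier. Put

$$e(V)=\dim(\mathcal S(V)\cap\operatorname{Ker}A^*),$$

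and let $\mathcal V_{k,e}$ be the set of $k$-dimensional subspaces with $e(V)=e$. Codimensions of sets of subspaces are taken in the Grassmannian.

**LEMMA 3.4.** (i) $\operatorname{codim}\mathcal N_A\ge\min_{k,\ e\ge1}\{e+\operatorname{codim}\mathcal V_{k,e}\}$.

(ii) *Let $e\ge1$, and let $\mathcal V\subset\mathcal V_{k,e}$ be a nonempty semialgebraic set whose members satisfy (3.5). Consider the pairs $(y-Ax,A^*\Lambda)$, where $x\in\mathbb R^m$, $y,\Lambda\succeq0$, and $\operatorname{Ker}y=\operatorname{range}\Lambda\in\mathcal V$. They form a subset of $\mathcal N_A$ of codimension $e+\operatorname{codim}\mathcal V$ in $\mathcal S_n\times\mathbb R^m$.*

*Proof.* For a nonempty semialgebraic $\mathcal V\subset\mathcal V_{k,e}$, consider the triples $(y,x,c)$ with $y\succeq0$, $V=\operatorname{Ker}y\in\mathcal V$, and $c\in A^*\mathcal S^+(V)$. They form a set of dimension

$$\dim\mathcal V+\tau(n-k)+m+\tau(k)-e=\tau(n)+m-e-\operatorname{codim}\mathcal V .$$

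The images under $(y,x,c)\mapsto(y-Ax,c)$, for $\mathcal V=\mathcal V_{k,e}$ with $e\ge1$, cover $\mathcal N_A$. This proves (i). In (ii) we restrict $c$ to $A^*(\operatorname{ri}\mathcal S^+(V))$, which leaves the dimension unchanged. The image then lies in $\mathcal N_A$, and the map is injective by (3.5). ∎

For the max-cut relaxation [8], both $A$ and $c$ are prescribed and far from generic. Formula (1.5) nevertheless remains exact.

**THEOREM 3.5.** *For $n\ge2$, the matrices $B\in\mathcal S_n$ for which*

$$\min\{B\bullet X:\ X\succeq0,\ X_{11}=\dots=X_{nn}=1\} \tag{3.6}$$

*has more than one solution form a set of codimension exactly $\kappa_n$.*

*Proof.* Call this set $\mathcal W$. Take $m=n$ and $Ax=\operatorname{Diag}(x)$. For $c>0$, problem (3.4) is strictly feasible, and its multipliers are the minimizers of $B\bullet\Lambda$ over the matrices $\Lambda\succeq0$ with diagonal $c$. With $S=\operatorname{Diag}(c)^{1/2}$, the substitution $\Lambda=SXS$ shows that $(B,c)\in\mathcal N_A$ if and only if $SBS\in\mathcal W$. Hence $\mathcal W$ and $\mathcal N_A\cap\{c>0\}$ have the same codimension.

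Represent a $k$-dimensional subspace $V$ as the range of an $n\times k$ matrix $E$ of rank $k$, with rows $z_1^T,\dots,z_n^T$. The map $E\mapsto V$ has fibers of constant dimension, so we may compute codimensions in terms of $E$. The diagonal entries of $E\Theta E^T$ are $z_i^T\Theta z_i$. Therefore $e(V)$ is the dimension of the space of quadratic forms vanishing at all the $z_i$ (cf. [12]). Condition (3.5) says that no $z_i$ is zero. When it holds, the pairs in Lemma 3.4(ii) have $c>0$.

We first bound the codimension from below. If $\tau(k)>n$, then $e(V)\ge\tau(k)-n\ge\kappa_n$. Suppose $\tau(k)\le n$. Nonzero forms up to scale depend on $\tau(k)-1$ parameters, and the zero set of each has dimension at most $k-1$. So the matrices $E$ with $e(V)\ge1$ have codimension at least $n+1-\tau(k)$. For $e\ge1$ this gives

$$e+\operatorname{codim}\mathcal V_{k,e}\ge n+2-\tau(k)\ge\kappa_n.$$

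By Lemma 3.4(i), $\operatorname{codim}\mathcal W\ge\kappa_n$.

For the opposite inequality, let $(k,d,e)$ be the critical triple for $m=n$. Suppose $d>n$. Since rank-one matrices span $\mathcal S_k$, the matrices $z_iz_i^T$ are linearly independent for generic $E$. Lemma 3.4(ii) then applies with $\operatorname{codim}\mathcal V=0$ and $e=d-n=\kappa_n$.

Suppose $d\le n$, and let $\Theta_0=\operatorname{Diag}(1,\dots,1,-1)\in\mathcal S_k$. A form that vanishes at $(v,\pm1)$ for all unit vectors $v\in\mathbb R^{k-1}$ is a multiple of $\Theta_0$. Hence there are zeros $z_1,\dots,z_{d-1}$ of $\Theta_0$ such that the $z_iz_i^T$ form a basis of $\Theta_0^\perp$. These vectors span $\mathbb R^k$, since otherwise a form of rank one would vanish at all of them.

Let these $d-1$ rows vary freely in a small neighborhood. They still span $\mathbb R^k$, and they determine, up to scale, a single form $\Theta$ vanishing at them. This form is nonsingular and indefinite, so its zero set has dimension $k-1$. Choose the other $n-d+1$ rows as arbitrary nonzero vectors in that zero set. The resulting matrices $E$ form a set of codimension $n-d+1$, on which $e(V)=1$ and (3.5) holds. Lemma 3.4(ii) gives $\operatorname{codim}\mathcal W\le n-d+2=\kappa_n$. ∎

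Thus the cost matrices with several optimal solutions contain a hypersurface only when the number of vertices is $2,5,9,14,20,\dots$.

Other choices of $A$ can make nonuniqueness rarer than (1.5) predicts. The next theorem says how much rarer.

**THEOREM 3.6.** *Let $1\le m<\tau(n)$, and define $s$ by $\tau(s)\le m<\tau(s+1)$. For every injective linear map $A:\mathbb R^m\to\mathcal S_n$,*

$$\operatorname{codim}\mathcal N_A\le\begin{cases}s+1&\text{if } m=\tau(s),\\ s&\text{if } m>\tau(s).\end{cases} \tag{3.7}$$

*If $n\ge2s$, equality holds for some $A$.*

*Proof.* Let $L$ be the range of $A$. Restricting the quadratic forms in $L$ to a $k$-dimensional subspace $V$ is a linear map of rank $\tau(k)-e(V)$. Let $e_k$ be the least value of $e(V)$ over such subspaces, and fix the smallest $k$ with $e_k\ge1$. Since $e_0=0$ and $\tau(s+1)>m$, we have $1\le k\le s+1$.

Choose $V'$ of dimension $k-1$ with $e(V')=0$. Restriction to $V'$ has rank $\tau(k-1)$, and restriction to a larger subspace has at least this rank. Hence $e_k\le k$. If $m>\tau(k-1)$, some nonzero form $Z\in L$ vanishes on $V'$. Choose $v$ with $v^TZv\ne0$. Restriction to $V'+\mathbb Rv$ has strictly larger rank, so in this case $e_k\le k-1$. Consequently $e_k$ is at most the right-hand side of (3.7).

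The set $\mathcal V_{k,e_k}$ is nonempty and open. By Lemma 3.4(ii), it suffices to show that each of its members $V$ satisfies (3.5). Let the columns of $E$ be a basis of $V$, and suppose that $Z\in L$ and $ZE=0$. Fix $\Theta_0\ne0$ with $E\Theta_0E^T\in L^\perp$.

For an arbitrary $n\times k$ matrix $H$, put $E_t=E+tH$. The kernel of $\Theta\mapsto A^*(E_t\Theta E_t^T)$ has constant dimension for small $t$, so it depends continuously on $t$. It therefore contains matrices $\Theta_t\to\Theta_0$. We have

$$0=Z\bullet(E_t\Theta_tE_t^T)=t^2\,(H^TZH)\bullet\Theta_t .$$

Dividing by $t^2$ and letting $t\to0$ gives $(H^TZH)\bullet\Theta_0=0$. With $H=ab^T$ this reads $(a^TZa)(b^T\Theta_0b)=0$ for all $a$ and $b$. Hence $Z=0$. Since $A$ is injective, (3.5) holds, and (3.7) is proved.

Now let $n\ge2s$ and write $m=\tau(s)+i$ with $0\le i\le s$. Let $L$ consist of the symmetric matrices supported on the leading $s\times s$ block and on the positions $(1,l)$ and $(l,1)$ with $s<l\le s+i$. Suppose that the multiplier at $x$ is not unique, and let the columns of $E$ be a basis of $\operatorname{Ker}G(x)$. Then $E\Theta E^T\in L^\perp$ for some $\Theta\ne0$. In particular $E'\Theta E'^T=0$, where $E'$ consists of the first $s$ rows of $E$. So $E'$ is not injective, and $\operatorname{Ker}G(x)$ contains a vector $w\ne0$ whose first $s$ coordinates vanish.

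The vector $Bw=-(Ax)w$ is zero if $i=0$, and is a multiple of the first coordinate vector if $i>0$. For fixed $w$ this imposes $n$, respectively $n-1$, independent linear conditions on $B$. The line $\mathbb Rw$ depends on $n-s-1$ parameters. Hence $\operatorname{codim}\mathcal N_A$ is at least $s+1$, respectively $s$. ∎

In these extremal examples, nonuniqueness occurs only where the Slater condition fails. For $m=\tau(s)+1$ this can be avoided by letting $L$ be spanned by the leading block and $I$. The same argument then gives $Bw\in\mathbb Rw$, and hence equality in (3.7).

*Example 3.1.* Formula (2.2) also covers block diagonal constraints. Let $K$ be a product of cones $\mathcal S^+_{n_i}$, with $\tau(n_i)>m$ for each $i$. With two blocks, $\kappa-1$ is the distance from $m+1$ to the sums of two triangular numbers. The identity

$$4(\tau(a)+\tau(b))+1=(a+b+1)^2+(a-b)^2$$

shows that $\kappa=1$ exactly when $4m+5$ is a sum of two squares. With three or more blocks, $\kappa=1$ for every $m$, by Gauss's theorem that each positive integer is a sum of three triangular numbers.

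We turn to the semi-infinite problem

$$\min_{x\in\mathbb R^m} f(x)\quad\text{subject to}\quad h(x,t)\le0,\quad t\in[0,1], \tag{3.8}$$

where $h(x,\cdot)$ is a polynomial of degree at most $\nu$. Let $Y$ be the space of these polynomials and $K$ the semialgebraic cone of those that are nonpositive on $[0,1]$. The elements of $K^*$ are the functionals $y\mapsto-\int y\,d\mu$ with $\mu$ a nonnegative measure. The measures representing solutions of (1.2) are the multiplier measures, whose uniqueness at a given point is characterized in [19, Proposition 3.2].

**PROPOSITION 3.7.** *Let $1\le m\le\nu$. Then*

$$\kappa(K,m)=\min\bigl\{\max\{1,\ m+1-\lfloor\nu/2\rfloor\},\ \nu+1-m\bigr\}. \tag{3.9}$$

*For families and perturbations of degree at most $\nu$ in $t$, assertions* (i) *and* (ii) *of Corollary 2.3 also hold for uniqueness of the multiplier measure.*

*Proof.* Suppose that $y\in K\setminus\{0\}$ has $d$ distinct zeros in $[0,1]$. The evaluations at these zeros are linearly independent, so $\dim C(y)=d$. Interior zeros are at least double, so $d\le\lfloor\nu/2\rfloor+1$.

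Conversely, let $d\le\lfloor\nu/2\rfloor+1$ and put $b=\min\{d,2\}$. Prescribe simple zeros at $b$ endpoints and double zeros at $d-b$ variable interior points. Multiply by a polynomial of degree at most $\nu-2d+b$ that has no zero in $[0,1]$ and has the appropriate sign. This gives a subset of $K_d$ of dimension $\nu+1-d$. Also $K_{\nu+1}=\{0\}$. So $K$ has no defect, and the positive values of $d$ that occur are $1,\dots,\lfloor\nu/2\rfloor+1$ and $\nu+1$. Now (3.9) follows from (2.2).

Distinct multipliers have distinct representing measures, which gives (ii). At a stationary jet satisfying (1.3) we have $y\ne0$, because $m\le\nu$. The multiplier measures are then supported on the zeros of $y$. Independence of the evaluations makes the measure unique, which gives (i). ∎

For $\nu\ge2m$, formula (3.9) gives $\kappa=1$, as in nonlinear programming. For $\nu=4r$ and $m=3r$ it gives $\kappa=r+1$, so the threshold can grow linearly with the number of variables.
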